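# The Characteristic Time of Pure Exploration in Quantum Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many queries a quantum learner needs to identify the best arm of a Bernoulli bandit with error probability $\delta$. The known bounds are $\Omega(\sqrt H)$ and $\widetilde O(\sqrt H)\log(1/\delta)$, where $H$ is the sum of the inverse squared gaps. For every pure exploration problem whose answer regions are finite unions of convex bodies, we show that the optimal cost is $(T_Q+o(1))\log(1/\delta)$ as $\delta\to0$, where $T_Q$ solves an extremal problem for polynomials. For best-arm identification, $T_Q$ is within universal constants of $\max_k(\log k)/\gamma_k$, where $\gamma_k$ is the angular gap of the $k$-th best arm. The cost of confidence is thus logarithmic in the number of arms, whereas it is linear classically. We also give bounds that match up to logarithmic factors independent of $\delta$.

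## 1 Introduction

In fixed-confidence *pure exploration*, a learner samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. The standard question is Best-Arm Identification (BAI). For classical learners the cost of confidence is known exactly. With $L=\log(1/\delta)$, the optimal expected number of samples is $(T^*+o(1))L$, where the *characteristic time* $T^*$ solves a max-min program (Garivier and Kaufmann, 2016). For means $\mu_1>\mu_2\ge\dots\ge\mu_K$ bounded away from $0$ and $1$, it has the order of $H=\sum_{a\ge2}\Delta_a^{-2}$, where $\Delta_a=\mu_1-\mu_a$.

When rewards come from a program, such as the random play-outs of a game, a quantum computer can run that program on a superposition of arms. Wang et al. (2021) showed that $\sqrt H\,\mathrm{polylog}(K/(\delta\Delta_2))$ queries then suffice, and majority voting reduces the dependence on $\delta$ to one factor $L$. Their lower bound, $\Omega(\sqrt H)$, does not grow as $\delta\to0$. To our knowledge, even the order of the quantum characteristic time has remained open. One might expect it to be $\sqrt H$, but it can be exponentially smaller.

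**Example 1 (One good arm).** Let $\mu_1=3/4$, and let the other $K-1$ means be $1/4$. The learner is not told this and must be correct on all instances. The coefficient of $L$ is $\Theta(K)$ classically, and the best known quantum coefficient is $\widetilde O(\sqrt K)$. We show that the optimal quantum coefficient is $(6/\pi^2+o(1))\log K$ as $K\to\infty$.

This is a special case of the question that we answer:

*How many quantum queries does a given instance of pure exploration require at a given confidence level?*

**Our Contributions.** We define a quantum characteristic time $T_Q(\mu)$ and prove that it is the exact optimal coefficient of $L$. No learner does better on any instance, and one learner attains it on all instances (Theorems 1 and 4). For BAI we evaluate $T_Q$ up to universal constants, and we find the sharp constant $2/\pi$ when there are many competitive arms (Theorem 2). We also bound $T_Q$ for policy identification under linear constraints (Corollary 1). Finally, for means in $[1/4,3/4]$ and every $\delta\le e^{-8}$, we show that the complexity of BAI is
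$$\sqrt{HL}+L/\Delta_2$$
up to factors polylogarithmic in $K/\Delta_2$ (Theorems 3 and 5).

### 1.1 Related work

**Classical pure exploration.** Characteristic times are attained by Track-and-Stop (Garivier and Kaufmann, 2016) and by game-based methods (Degenne et al., 2019). Carlsson et al. (2024) study linear constraints, and Corollary 1 uses their description of the alternative instances by neighboring vertices. Our algorithms guess an answer and then verify it, as in Karnin (2016).

**Quantum bandits.** Coherent access to the arms was studied by Casalé et al. (2020) and Wang et al. (2021). We use the model of the latter, and Theorem 5 calls their algorithm at constant confidence. Wang et al. (2025) limit the number of arms in superposition. Liu et al. (2026) derive regret lower bounds from a polynomial lower bound for point-versus-interval testing.

**Quantum algorithms with small error.** Searching $K$ bits costs $\Theta(\sqrt{KL})$ queries for $L\le K$ (Buhrman et al., 1999). Estimating one phase to precision $\epsilon$ costs $\Theta(L/\epsilon)$ (Mande and de Wolf, 2023). Both lower bounds use the polynomial method of Beals et al. (2001), as do ours. Buhrman et al. (2007) recover $K$ noisy bits with $O(K)$ queries at constant confidence. Sherstov (2013) makes polynomials robust to noise with an additive $L$ in the degree. These two results assume that every input is close to $0$ or $1$, and a bandit learner has no such promise.

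**Phase estimation with windows.** Our measurements combine amplitude estimation (Brassard et al., 2002) with the Fourier view of phase estimation (Imai and Hayashi, 2009). Sharing a budget among several phases in superposition is known in metrology, where it has been analyzed under squared error (Humphreys et al., 2013; Górecki and Demkowicz-Dobrzański, 2022). We construct windows for exponentially small error probabilities.

## 2 Problem formulation

An instance is a vector of means $\mu\in[0,1]^K$. An *oracle* for $\mu$ is a unitary $O=\sum_a|a\rangle\langle a|\otimes O_a$ with
$$O_a|0\rangle=\sqrt{1-\mu_a}\,|0\rangle|u_a\rangle+\sqrt{\mu_a}\,|1\rangle|v_a\rangle,$$
where $u_a,v_a$ are unknown unit vectors. A *query* applies $O$ or $O^\dagger$, possibly controlled. Operations that do not involve $O$, including measurements, are free. The learner stops after a random number $\tau$ of queries and returns an answer. We write $\mathbb E_\mu[\tau]$ for the supremum of its expected cost over the oracles for $\mu$.

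We make two assumptions.

- **Assumption 1:** The cube $[0,1]^K$ is a finite union of compact convex *cells* with nonempty, pairwise disjoint interiors. Each cell carries an answer, and at least two answers occur.
- **Assumption 2:** The instance $\mu$ is *regular*, meaning that all cells containing it carry the same answer $\alpha^*(\mu)$. In bounds on the cost we also take $\mu\in(0,1)^K$.

A learner is *$\delta$-correct* if, for every oracle of every regular instance, it returns a wrong answer with probability at most $\delta$. Interior points of cells are always regular. In BAI, the cell of arm $a$ is the set where $a$ has the largest mean.

**Notations.** Logarithms are natural, $\delta\le1/3$, and $L=\log(1/\delta)$. The union of the cells with an answer other than $\alpha$ is $\Lambda(\alpha)$, and $\Lambda(\mu)=\Lambda(\alpha^*(\mu))$. Let $m(x)=(\sin^2(x_a/2))_{a\le K}$. The *angles* of $\mu$ are the unique $\phi\in[0,\pi]^K$ with $m(\phi)=\mu$. A trigonometric polynomial $f(x)=\sum_n\hat f(n)e^{i\langle n,x\rangle}$ has degree $\max\{\|n\|_1:\hat f(n)\ne0\}$ and squared norm $\|f\|^2=\sum_n|\hat f(n)|^2$. Distances between phases are taken modulo $2\pi$.

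## 3 Lower bound

Let $\mathcal P(\mu)$ be the set of nonconstant real polynomials with $|P|\le1$ on the cube and $P(\mu)=1$. We define the *quantum characteristic time* by
$$T_Q(\mu)^{-1}=\sup_{P\in\mathcal P(\mu)}\ \inf_{\lambda\in\Lambda(\mu)}\ \frac{1}{\deg P}\log\frac1{|P(\lambda)|}.\tag{1}$$
The choice $P(\lambda)=1-\|\lambda-\mu\|_2^2/K$ shows that $T_Q(\mu)$ is finite. Equation (1) is a constrained relative of the extremal function of Siciak (1962).

It also contains the classical program. If $n_a$ and $n_a\mu_a$ are nonnegative integers, the likelihood ratio $P(\lambda)=\exp(-\sum_an_a\,\mathrm{kl}(\mu_a,\lambda_a))$ is a polynomial of degree $\sum_an_a$. For these polynomials the objective in (1) is $\sum_aw_a\mathrm{kl}(\mu_a,\lambda_a)$ with $w\propto n$, which is the objective of Garivier and Kaufmann.

The next two lemmas link learners to (1). The proofs for this section are in Appendix A.

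**Lemma 1 (Polynomial lemma).** *Fix a learner, an answer $\alpha$ and an integer $t$. There is a polynomial $P$ of degree at most $t$ with the following property. For each $\lambda\in[0,1]^K$, the value $P(\lambda)$ is an average, over oracles for $\lambda$, of the probability of returning $\alpha$ within $t$ queries.*

**Lemma 2 (Recentering lemma).** *Let $c>0$ and $\delta_j\to0$. Suppose the polynomials $P_j$ satisfy $|P_j|\le1$ on the cube, $P_j(\mu)\ge c$, and $|P_j|\le\delta_j$ on $\Lambda(\mu)$. Then $\liminf_j\deg P_j/\log(1/\delta_j)\ge T_Q(\mu)$.*

**Theorem 1 (Lower bound).** *Every family of $\delta$-correct learners satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}\ge T_Q(\mu).$$

Section 4 shows that this bound is attained. To evaluate $T_Q$, we use one tool for each direction.

**Lemma 3 (Smoothing lemma).** *Let $Y_1,\dots,Y_K$ have density $1/(2\cosh(\pi x/2))$, let $\sigma$ be uniform on $\{\pm1\}^K$, and let $Z$ be standard Cauchy, all independent. Put $\xi=Y+Z\sigma$. Suppose a polynomial satisfies $|P|\le1$ on the cube and $|P|\le\epsilon$ on a closed subset $\Lambda$. Then for every $\eta>0$,*
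$$\eta\deg P\ge\Pr[m(\phi+\eta\xi)\in\Lambda]\,\log(1/\epsilon)+\log|P(\mu)|.$$

**Lemma 4 (Softmax lemma).** *Let $\Phi$ be holomorphic with $\operatorname{Re}\Phi\ge0$ on $\{z\in\mathbb C^K:\|\operatorname{Im}z\|_\infty<\eta\}$. Let it be real on $\mathbb R^K$, and even and $2\pi$-periodic in each coordinate. Suppose $\Phi(\phi)=1$, and $\Phi(x)\ge s>4$ for all real $x$ with $m(x)\in\Lambda(\mu)$. Then*
$$T_Q(\mu)\le\frac1\eta\cdot\frac{\log(s/2)}{\log(s/4)}.$$

### 3.1 Characteristic time of best-arm identification

Order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and define
$$\gamma_k=\phi_1-\phi_k,\qquad\Gamma=\max_{2\le k\le K}\frac{\log k}{\gamma_k}.$$
We always have $\gamma_k\ge2\Delta_k$. For means in $[1/4,3/4]$ we also have $\gamma_k\le3\Delta_k$.

**Theorem 2.** *For BAI,*
$$\Gamma/8\le T_Q(\mu)\le16\,\Gamma.$$
*Along any sequence of instances with $\Gamma\gamma_2\to\infty$, we have $T_Q(\mu)/\Gamma\to2/\pi$.*

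In Example 1 every $\gamma_k$ equals $\pi/3$, which gives the constant $6/\pi^2$.

**Role of the number of arms: noise view.** Lemma 3 perturbs each angle by noise with tails at least as heavy as an exponential of scale $\eta$. One of $k$ competitors then overtakes the best arm with constant probability once $\eta\log k$ is comparable to $\gamma_k$.

**Role of the number of arms: geometric view.** A sum of functions with positive real part has positive real part. In Lemma 4 we can therefore add one exponential for each half-space of $\Lambda(\mu)$ without narrowing the strip. Each exponential needs only a logarithmically larger slope to dominate the sum.

The geometric view also applies under linear constraints. Suppose the goal is to find the vertex $\pi^*$ that maximizes $\langle\mu,\pi\rangle$ over a known polytope of policies in the simplex. Then $\Lambda(\mu)$ is the union of the sets $\{\lambda:\langle\lambda,\pi^*-\pi_j\rangle\le0\}$ over the neighbors $\pi_j$ of $\pi^*$ (Carlsson et al., 2024). Order the neighbors so that $d_j=\langle\mu,\pi^*-\pi_j\rangle/\|\pi^*-\pi_j\|_1$ is nondecreasing.

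**Corollary 1.** *Under linear constraints,*
$$T_Q(\mu)\le5\min\Big\{\max_j\frac{\log(j+1)}{d_j},\ \frac{\log(2K+1)}{d_1}\Big\}.$$
*If $\mu\in[1/4,3/4]^K$ and $d_1\le1/8$, then also $T_Q(\mu)\ge c/d_1$ for a universal $c>0$.*

At moderate confidence, BAI has a second cost, which comes from search.

**Theorem 3.** *There is a universal $c>0$ such that, for $\delta\le e^{-8}$, every $\delta$-correct BAI learner satisfies*
$$\mathbb E_\mu[\tau]\ge c\Big(\Gamma L+\max_{k\ge2}\frac{\sqrt{kL}}{\gamma_k}\Big).$$
*For means in $[1/4,3/4]$, this is $\Omega\big(L/\Delta_2+\sqrt{HL/\log K}\big)$.*

## 4 Algorithms

**Algorithm design.** A classical learner divides its samples among the arms. Our learners use a superposition of such allocations. We first describe this measurement and then build two algorithms from it. The proofs are in Appendix B.

**Component 1: Probes.** A *window* is a nonzero trigonometric polynomial $f$. Its *noise* is a random point $X$ of the torus with density $|f|^2/\|f\|^2$ relative to the uniform distribution.

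**Lemma 5 (Probes).** *After $K$ initial queries, the learner has access to a hidden vector $\omega$ with $m(\omega)=\mu$, in the following sense. For any adaptively chosen window $f$, the procedure $\mathrm{Probe}(f)$ uses $2\deg f$ queries and returns $\omega-X$ modulo $2\pi$. Given $\omega$ and the past, $X$ is distributed as the noise of $f$.*

**Component 2: Joint estimation.** Estimating the arms separately pays the factor $L$ once per arm. The next window pays it only $O(\log(K+1))$ times in total.

**Lemma 6 (Joint estimation).** *For every $\epsilon\in(0,1]$, there is a window of degree at most*
$$\big(64K+12(L+1)\log(K+1)\big)/\epsilon$$
*whose noise satisfies $\Pr[\|X\|_\infty>\epsilon]\le\delta$.*

The construction starts from an estimator for each arm that never errs but uses a superposition of unbounded budgets. These budgets are independent across arms, so their sum concentrates and can be truncated.

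**Component 3a: Probe-and-Verify.** The first algorithm locates the instance with a cheap probe. It then fits a polynomial as in (1) and uses it as a window. Set
$$r=\lceil\sqrt L\rceil,\quad\rho=L^{-1/8},\quad V=(2L^2+2Kr+1)^K,\quad W(x)=\prod_a\cos^{2r}(x_a/2).$$

> **Algorithm 1: Probe-and-Verify (PnV)**
> 1. Let $y=\mathrm{Probe}(W)$ and $\hat\mu=m(y)$. Let $\alpha$ be the answer of a cell containing $\hat\mu$.
> 2. Find $P\in\mathcal P(\hat\mu)$ of least degree, at most $L^2$, such that $P^2\le\delta/(2V)$ at all points of the cube within sup-distance $\rho$ of $\Lambda(\alpha)$. Break ties by the Euclidean norm of the coefficients.
> 3. If $P$ exists, let $z=\mathrm{Probe}\big(x\mapsto P(m(y+x))W(x)\big)$. Return $\alpha$ if $\|z-y\|_\infty\le\rho$.
> 4. If no answer was returned, run the classical fallback of Appendix B.3.

**Theorem 4 (Upper bound for PnV).** *PnV is $\delta$-correct, and for every regular $\mu\in(0,1)^K$,*
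$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\log(1/\delta)}=T_Q(\mu).$$

**Component 3b: Bucket-and-Verify.** The second algorithm solves BAI at every confidence level. Let $\mathcal A$ be the algorithm of Wang et al. (2021) with error probability $0.01$. We use $\mathcal A$ to test a candidate against small groups of arms, and we treat these tests as the arms of a new bandit. Set $B=\min\{K-1,\lceil L\rceil\}$.

> **Algorithm 2: Bucket-and-Verify (BnV)**
>
> For $j=1,2,\dots$, with $q=2^j$:
> 1. Run $\mathcal A$ on all arms for at most $Bq$ queries. Let $\hat a$ be its output, or any arm if it has not stopped.
> 2. Place each other arm independently and uniformly in one of $B$ buckets.
> 3. Let $U_b$ be the unitary that runs $\mathcal A$ on $\hat a$ and bucket $b$ for at most $q$ queries. Its reward bit is $1$ if $\mathcal A$ returns $\hat a$ or the bucket is empty.
> 4. Probe the $B$-armed oracle $\sum_b|b\rangle\langle b|\otimes U_b$ with the window of Lemma 6, using $\epsilon=1$ and error probability $\delta/(2j^2)$. Return $\hat a$ if the outcome $z$ has $m(z)_b>1/2$ for all $b$.

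**Theorem 5 (Upper bound for BnV).** *BnV is $\delta$-correct, and for a universal constant $C$,*
$$\mathbb E_\mu[\tau]\le C\big(\sqrt{HL}+L/\Delta_2\big)\log^C(2K/\Delta_2).$$

## 5 Conclusions and future directions

The characteristic time of quantum pure exploration is obtained from the classical one by replacing likelihood ratios with arbitrary bounded polynomials. For BAI this turns a sum of inverse squared gaps into $\max_k(\log k)/\gamma_k$, up to constants.

Our results count queries. The convex program in PnV has up to $L^{O(K)}$ variables, and we do not know whether the exact constant can be attained in time polynomial in $K$. The logarithmic gap between Theorems 3 and 5 also remains open, as does the extension beyond Bernoulli rewards.

# Appendix

The external results used below are stated as Facts 1–4 in Appendix C.

## A Lower bound and characteristic time

### A.1 From learners to polynomials: Proof of Lemma 1

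For $\omega\in\mathbb R^K$, let $O_a$ rotate the reward qubit by the angle $\omega_a/2$. This is an oracle for $m(\omega)$, since signs can be absorbed into $u_a$ and $v_a$. Each entry of a query is a linear combination of $1$ and the functions $e^{\pm i\omega_a/2}$.

Defer all measurements and cut the learner off after $t$ queries. The probability that it has returned $\alpha$ is then a combination of the functions $e^{i\langle n,\omega\rangle/2}$ with $\|n\|_1\le2t$.

Averaging over the shifts $\omega_a\mapsto\omega_a+2\pi$ removes every $n$ with an odd coordinate. Averaging next over the signs of the $\omega_a$ leaves a real combination of products $\prod_a\cos(n_a\omega_a)$ with $\|n\|_1\le t$. Neither operation changes $\lambda=m(\omega)$. Finally, $\cos(n_a\omega_a)$ is a polynomial of degree $|n_a|$ in $\cos\omega_a=1-2\lambda_a$. ∎

### A.2 Moving the maximum to $\mu$: Proof of Lemma 2

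**Step 1: A contraction of the cube.** Let $p\in(0,1)^K$ and $p'\in[0,1]^K$ satisfy $s:=\|p'-p\|_\infty/\min_a\min\{p_a,1-p_a\}<1$. Define
$$A_{p\to p'}(\lambda)=p'+(1-s)(\lambda-p).\tag{2}$$
On the cube, its $a$-th coordinate lies between $p'_a-p_a+sp_a\ge0$ and $1+p'_a-p_a-s(1-p_a)\le1$. So it maps the cube into itself. It sends $p$ to $p'$ and moves each point by at most $2s$ in sup norm.

**Step 2: Growth near a cell.** Choose $r_0>0$ such that every cell contains a Euclidean ball of radius $r_0$. Let $x$ be within Euclidean distance $\kappa r_0$ of a cell, and let $x_0$ be the center of that cell's ball. By convexity, the cell contains the segment from $x_0$ to $x_0+(x-x_0)/(1+\kappa)$. Applying Fact 1 on this line gives
$$|P_j(x)|\le\delta_j\exp(2\sqrt\kappa\,\deg P_j)\quad\text{whenever }\operatorname{dist}(x,\Lambda(\mu))\le\kappa r_0.\tag{3}$$

**Step 3: Recentering.** Write $L_j=\log(1/\delta_j)$. Suppose $\deg P_j\le tL_j$ along a subsequence, for some finite $t$. Put
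$$R_j(\lambda)=P_j(\lambda)\big(1-\|\lambda-\mu\|_2^2/K\big)^{\lceil\sqrt{L_j}\rceil},$$
and let $p_j$ maximize $|R_j|$ on the cube. Since $|R_j(p_j)|\ge R_j(\mu)\ge c$, we have $\|p_j-\mu\|_2^2\le K\log(1/c)/\sqrt{L_j}\to0$.

For large $j$, the polynomial $(R_j\circ A_{\mu\to p_j})/R_j(p_j)$ lies in $\mathcal P(\mu)$ and has degree at most $(t+o(1))L_j$. The map $A_{\mu\to p_j}$ moves points by $o(1)$. By (3), the polynomial is therefore bounded by $c^{-1}e^{-(1-o(1))L_j}$ on $\Lambda(\mu)$. Definition (1) gives $T_Q(\mu)\le t$. ∎

### A.3 The asymptotic lower bound: Proof of Theorem 1

Fix $0<t<T_Q(\mu)$. Apply Lemma 1 with the answer $\alpha^*(\mu)$ and $\lfloor tL\rfloor$ queries to obtain $P_\delta$. Correctness gives $0\le P_\delta\le\delta$ on the interiors of the cells of $\Lambda(\mu)$, and hence on $\Lambda(\mu)$ by continuity.

Lemma 2 now forces $P_\delta(\mu)\to0$. So for each $\delta$, some oracle for $\mu$ has $\Pr[\tau\le tL]\le P_\delta(\mu)+\delta=o(1)$. Thus $\mathbb E_\mu[\tau]\ge(1-o(1))tL$. ∎

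### A.4 Averaging over complex perturbations: Proof of Lemma 3

Let $D=\deg P$ and $F=P\circ m$. Then $F$ is a trigonometric polynomial of degree at most $D$.

**Step 1: Leaving the real axis.** Apply Fact 2(a) in each coordinate in turn. All integrands are bounded above, so
$$\log|F(\phi)|\le\mathbb E\log|F(\phi+\eta Y+i\eta\sigma)|.$$

**Step 2: Returning to it.** Fix $x\in\mathbb R^K$ and $\sigma$. The function $g(w)=e^{iD\eta w}F(x+w\eta\sigma)$ has only nonnegative frequencies, so it is bounded on the upper half-plane. Fact 2(b) gives
$$\log|F(x+i\eta\sigma)|\le D\eta+\mathbb E\log|F(x+Z\eta\sigma)|.$$
Together, the two steps give $\log|P(\mu)|\le D\eta+\mathbb E\log|F(\phi+\eta\xi)|$. The last integrand is always at most $0$, and it is at most $\log\epsilon$ when $m(\phi+\eta\xi)\in\Lambda$. ∎

### A.5 From holomorphic functions to polynomials: Proof of Lemma 4

Let $g=4\Phi/(1+\Phi)^2$. Since $|1+\Phi|^2\ge1+|\Phi|^2\ge2|\Phi|$, we have $|g|\le2$ on the whole domain. At real points $0\le g\le1$. Moreover $g(\phi)=1$, and $g(x)\le4/s$ when $m(x)\in\Lambda(\mu)$.

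Shifting the contour in each coordinate bounds the $n$-th Fourier coefficient of $g^j$ by $2^je^{-\eta\|n\|_1}$. Truncate the series at degree $D_j=\lceil j\log(s/2)/\eta\rceil$. The uniform error on $\mathbb R^K$ is at most
$$e_j=2^j\sum_{\|n\|_1>D_j}e^{-\eta\|n\|_1}=O\big(j^K(4/s)^j\big)\qquad(j\to\infty).$$
The truncation is real and even in each coordinate, so it is a polynomial of degree at most $D_j$ in $\lambda=m(x)$. Divide it by $1+e_j$. The result is bounded by $1$ on the cube, tends to $1$ at $\mu$, and is bounded by $\delta_j=(4/s)^j+e_j$ on $\Lambda(\mu)$. Since $\log(1/\delta_j)\sim j\log(s/4)$, Lemma 2 gives the claim. ∎

### A.6 Evaluating the characteristic time: Proof of Theorem 2

For $\beta>0$, let $S(\beta)=\sum_{a\ge2}e^{-\beta\gamma_a}$ and $\eta=\pi/(2\beta)$.

**Step 1: The probability that the best arm changes.** Condition on $Z$. The variables $\phi_a+\eta\xi_a$ are then independent. Their densities are translates of one function whose logarithm is $\beta$-Lipschitz. So the density for arm $a$ is at least $e^{-\beta\gamma_a}$ times the density for arm $1$.

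Put $\lambda=m(\phi+\eta\xi)$ and $u(y)=\Pr[\lambda_1\ge y]$. Then $\Pr[\lambda_a\ge y]\ge e^{-\beta\gamma_a}u(y)$. Also $u(\lambda_1)$ is uniform on $[0,1]$, because $\lambda_1$ has no atoms. Therefore
$$\Pr[\lambda\notin\Lambda(\mu)]\le\int_0^1\prod_{a\ge2}(1-e^{-\beta\gamma_a}u)\,du\le\int_0^1e^{-S(\beta)u}\,du.\tag{4}$$
The bound does not depend on $Z$, so it holds unconditionally.

**Step 2: Lower bounds.** Let $k$ attain the maximum in $\Gamma$. Then $S(\Gamma)\ge(k-1)/k\ge1/2$, so (4) is at most $2(1-e^{-1/2})<4/5$. By Lemma 3, every polynomial bounded by $1$ on the cube and by $\epsilon\le1$ on $\Lambda(\mu)$ satisfies
$$\deg P\ge\frac{2\Gamma}{\pi}\Big(\frac15\log\frac1\epsilon+\log|P(\mu)|\Big).\tag{5}$$
Hence $T_Q\ge2\Gamma/(5\pi)\ge\Gamma/8$.

If $\Gamma\gamma_2\to\infty$, then $\log k=\Gamma\gamma_k\to\infty$. For fixed $\kappa\in(0,1)$ we get $S((1-\kappa)\Gamma)\ge(k-1)k^{\kappa-1}\to\infty$, so (4) tends to $0$. Lemma 3 then gives $\liminf T_Q/\Gamma\ge(1-\kappa)2/\pi$. Let $\kappa\to0$.

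**Step 3: A periodic exponential.** Let $G>0$ solve $S(G)=1/2$. Fix $s>4$ and take $\beta=G+2\log(6s)/\gamma_2$. Define
$$h(z)=\sum_{l\in\mathbb Z}\frac1{\cosh(\beta(z-2\pi l))}.$$
On $|\operatorname{Im}z|<\eta$ every term has positive real part. So $h$ and $1/h$ are holomorphic there with positive real part, and both are even and $2\pi$-periodic. Since $\gamma_2\le\pi$, we have $e^{-2\pi\beta}\le1/2$. For $x\in[0,\pi]$ this gives
$$e^{-\beta x}\le h(x)\le\frac{4e^{-\beta x}}{1-e^{-2\pi\beta}}\le8e^{-\beta x}.$$

**Step 4: Applying the softmax lemma.** Let
$$\Phi(z)=\frac{h(z_1)}{2h(\phi_1)}+\sum_{a\ge2}e^{-G\gamma_a}\frac{h(\phi_a)}{h(z_a)}.$$
Then $\operatorname{Re}\Phi>0$ and $\Phi(\phi)=1$. If $x\in[0,\pi]^K$ and $m(x)\in\Lambda(\mu)$, then $x_a\ge x_1$ for some $a\ge2$. The product of the first term and the $a$-th term is then at least $e^{(\beta-G)\gamma_a}/128\ge36s^2/128$. By the AM–GM inequality, $\Phi(x)\ge s$. Lemma 4 yields
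$$T_Q\le\frac2\pi\Big(G+\frac{2\log(6s)}{\gamma_2}\Big)\frac{\log(s/2)}{\log(s/4)}.\tag{6}$$

**Step 5: Comparing $G$ with $\Gamma$.** Put $k_0=e^{\Gamma\gamma_2}\ge2$. Since $e^{\Gamma\gamma_a}\ge\max\{a,k_0\}$, every $\kappa>0$ satisfies
$$S((1+\kappa)\Gamma)\le\int_0^\infty\max\{x,k_0\}^{-1-\kappa}dx=(1+1/\kappa)k_0^{-\kappa}.$$
Taking $\kappa=2$ shows that $G\le3\Gamma$. With $s=16$ and $1/\gamma_2\le\Gamma/\log2$, inequality (6) gives $T_Q\le16\Gamma$.

If $\Gamma\gamma_2\to\infty$, the same display gives $G\le(1+o(1))\Gamma$. Taking $s=\Gamma\gamma_2$ in (6) gives $T_Q\le(2/\pi+o(1))\Gamma$. ∎

### A.7 Linear constraints: Proof of Corollary 1

The cells are the normal cones of the vertices, intersected with the cube. Each cone is full-dimensional and invariant under adding multiples of $(1,\dots,1)$, so Assumption 1 holds.

**Upper bound.** Let $v_j=(\pi^*-\pi_j)/\|\pi^*-\pi_j\|_1$. Its coordinates sum to zero, so $d_j\le1/2$. Set $\beta=5\max_j\log(j+1)/d_j$ and $\eta=2/\beta\le0.3$. Choose weights $w_j\ge(j+1)^{-2}$ that sum to one, and let
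$$\Phi(z)=\sum_jw_j\exp\big(\beta\langle\mu-m(z),v_j\rangle\big).$$
For $\|\operatorname{Im}z\|_\infty<\eta$, each exponent has imaginary part at most $\beta\sinh(\eta)/2<\pi/2$ in absolute value. So $\operatorname{Re}\Phi>0$. If $m(x)\in\Lambda(\mu)$, some term of $\Phi(x)$ is at least $w_je^{\beta d_j}\ge(j+1)^3\ge8$. Lemma 4 with $s=8$ gives $T_Q\le\beta$.

The $2K$ half-spaces $\pm(\mu_a-\lambda_a)\ge d_1$ also cover $\Lambda(\mu)$. The same argument applied to them gives the second bound.

**Lower bound.** Restrict $P\in\mathcal P(\mu)$ to the segment $x\mapsto\mu-\frac12(x-\frac12)\operatorname{sign}(v_1)$, for $x\in[0,1]$. The segment lies in the cube, and it lies in $\Lambda(\mu)$ for $x\ge\frac12+2d_1$. This range contains every $x$ whose angle is in $[\pi/2+5d_1,\pi/2+10d_1]$. Lemma 3 in one dimension, with $\eta=d_1$, gives $T_Q\ge\Pr[5\le\xi_1\le10]/d_1$. ∎

### A.8 Moderate confidence: Proof of Theorem 3

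Assume $\mathbb E_\mu[\tau]<\infty$ and let $t=\lfloor2\mathbb E_\mu[\tau]\rfloor$. By Markov's inequality, on every oracle for $\mu$ the learner returns arm $1$ within $t$ queries with probability at least $1/2-\delta\ge1/4$.

**Step 1: The first term.** Lemma 1 and (5) give $\mathbb E_\mu[\tau]\ge\Gamma(L-5\log4)/(5\pi)$. This is $\Omega(\Gamma L)$ for $L\ge8$.

**Step 2: Embedding a search problem.** Fix $k\ge2$. Choose distinct angles $\phi'_2,\dots,\phi'_k$ in $(\phi_1,\min\{\pi,\phi_1+\gamma_k\})$. For $x=(x_2,\dots,x_k)\in\{0,1\}^{k-1}$, let $O_x$ be the rotation oracle of Appendix A.1 in which $\phi'_a$ replaces $\phi_a$ whenever $x_a=1$. The difference $O_x-O_0$ is linear in $x$ and block diagonal, and its norm is at most $\gamma_k$.

Let $\psi(x)$ be the purified state after $t$ queries, projected onto the event that arm $1$ was returned. Then $\|\psi(0)\|\ge1/2$, and $\|\psi(x)\|\le\sqrt\delta$ for $x\ne0$.

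**Step 3: Truncation.** As for fractional queries (Cleve et al., 2009), we expand in the small perturbation. This gives $\psi(x)=\sum_j\psi_j(x)$, where $\psi_j$ is homogeneous of degree $j$ and
$$\|\psi_j(x)\|\le\binom tj\gamma_k^j\le(et\gamma_k/j)^j.$$
Let $D=\lceil e^2t\gamma_k+L\rceil$. The terms with $j>D$ have total norm at most $\sum_{j>D}e^{-j}\le\delta$. Hence the polynomial
$$R(x)=\operatorname{Re}\Big\langle\psi(0),\sum_{j\le D}\psi_j(x)\Big\rangle\Big/\|\psi(0)\|^2$$
satisfies $R(0)=1$, and $|R(x)|\le4\sqrt\delta\le\delta^{1/4}$ for $x\ne0$.

If $k-1\ge L$, Fact 3 applied to $1-R$ gives $D=\Omega(\sqrt{kL})$. So $t=\Omega(\sqrt{kL}/\gamma_k)$ whenever $k\ge C_0L$, for a large universal $C_0$. If $k<C_0L$, then $\sqrt{kL}/\gamma_k=O(\Gamma L)$ and Step 1 applies.

The last claim follows from $\Gamma\ge(\log2)/\gamma_2$ and $\sum_{k\ge2}\gamma_k^{-2}\le(\log K)\max_kk\gamma_k^{-2}$. ∎

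## B Upper bounds on query complexity

### B.1 Superposed allocations: Proof of Lemma 5

**Step 1: The hidden phases.** Prepare $O_a|0\rangle$ in a separate register for each arm. Let $R$ flip the sign of the states with reward $1$, and let $Q_a=O_a(2|0\rangle\langle0|-I)O_a^\dagger R$.

If $0<\mu_a<1$, then $Q_a$ rotates the plane spanned by $|0\rangle|u_a\rangle$ and $|1\rangle|v_a\rangle$ by $\phi_a$. Its eigenvalues on this plane are $e^{\pm i\phi_a}$. If $\mu_a\in\{0,1\}$, then $O_a|0\rangle$ is itself an eigenvector with eigenvalue $e^{i\phi_a}$.

We act on these registers only through controlled powers of the $Q_a$. The joint law of all outcomes is therefore unchanged if the registers are first measured in their eigenbases. Let $\omega_a\in\{\pm\phi_a\}$ be the resulting phases.

**Step 2: One probe.** Prepare $\|f\|^{-1}\sum_n\hat f(n)|n\rangle$ and apply $\bigotimes_aQ_a^{n_a}$, controlled on $n$. This takes $\deg f$ rounds of two queries each. In each round, $n$ determines which arm is due, if any, and whether to apply $Q_a$ or its inverse. That arm's register is swapped into the oracle's input and back, and the selection is uncomputed. The state becomes $\|f\|^{-1}\sum_n\hat f(n)e^{i\langle n,\omega\rangle}|n\rangle$.

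Let $|z\rangle=\sum_ne^{i\langle n,z\rangle}|n\rangle$, where the sum is over the support of $\hat f$. The operators $|z\rangle\langle z|$ average to the identity over the torus, so they define a measurement. Its outcome has density $|f(\omega-z)|^2/\|f\|^2$. ∎

### B.2 Pooling the budgets: Proof of Lemma 6

**Step 1: An exact estimator for one arm.** We convolve boxes, following Ingham (1934). Set
$$\theta=\frac{6\log(K+1)}\epsilon,\qquad M=\Big\lceil L+\frac{32K}{\epsilon\theta}\Big\rceil,\qquad b=\frac{\theta M}K,\qquad w_l=\frac3{b+\theta l}.$$
Let $g$ be the convolution of the centered uniform densities with half-widths $\epsilon/4,\epsilon/4,w_1,\dots,w_M$. Since $\sum_lw_l\le(3/\theta)\log(1+\theta M/b)=\epsilon/2$, it is supported on $[-\epsilon,\epsilon]$. With $\operatorname{sinc}x=\sin(x)/x$, its Fourier transform at $n\in\mathbb Z$ is
$$c(n)=\operatorname{sinc}^2(\epsilon n/4)\prod_{l=1}^M\operatorname{sinc}(w_ln).$$
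By Parseval and Cauchy–Schwarz, $J:=\sum_nc(n)^2=2\pi\int g^2\ge\pi/\epsilon$.

**Step 2: The budget of one arm.** Draw $n$ with probability $c(n)^2/J$, and let $y=y(n)=\min\{(|n|-b)_+/\theta,M\}$. For $l\le y$ we have $|\operatorname{sinc}(w_ln)|\le1/3$. Thus $c(n)^2\le9^{-\lfloor y\rfloor}\operatorname{sinc}^4(\epsilon n/4)$.

Checking $y<1$ and $y\ge1$ separately gives $(e^y-1)9^{-\lfloor y\rfloor}\le2y\le2|n|/\theta$. For $w=\epsilon/4$, Parseval gives $\sum_n|n|\operatorname{sinc}^4(wn)\le w^{-1}\sum_n\operatorname{sinc}^2(wn)=\pi/w^2$. Therefore
$$\mathbb E\,e^{y}\le1+\frac\epsilon\pi\cdot\frac2\theta\cdot\frac{16\pi}{\epsilon^2}=1+\frac{32}{\epsilon\theta}.$$

**Step 3: The total budget.** Draw $n_1,\dots,n_K$ independently in this way, and let $N=2\theta M=Kb+\theta M$. If $\|n\|_1>N$, then $\sum_ay(n_a)\ge M$. By Markov's inequality, this has probability at most $\exp(32K/(\epsilon\theta)-M)\le\delta$.

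**Step 4: Truncation.** Let $F(x)=\prod_ag(x_a)$ on the torus, and let $f$ be its Fourier truncation to $\|n\|_1\le N$. Step 3 says that $\|f\|^2\ge(1-\delta)\|F\|^2$. The function $F$ vanishes outside $E=[-\epsilon,\epsilon]^K$, so
$$\|f\|^4=\langle f,F\rangle^2\le\|f\mathbf 1_E\|^2\|F\|^2.$$
Hence $\|f\mathbf 1_E\|^2\ge(1-\delta)\|f\|^2$. Finally, $N\le2\theta(L+1)+64K/\epsilon$. ∎

### B.3 Upper bound for PnV: Proof of Theorem 4

In this proof, implied constants may depend on the problem and on $\mu$, but not on $\delta$.

**Step 1: The fallback.** At stage $j\ge1$, draw $\lceil4^j\log(2^{j+2}K/\delta)/2\rceil$ fresh classical samples from each arm. Return an answer $\alpha$ if the empirical means are at sup-distance more than $2^{-j}$ from $\Lambda(\alpha)$.

By Hoeffding's inequality, the estimation error at stage $j$ exceeds $2^{-j}$ with probability at most $\delta2^{-j-1}$. So the fallback errs with probability at most $\delta/2$. Once $2^{1-j}<\operatorname{dist}_\infty(\mu,\Lambda(\mu))$, stage $j$ fails to stop with probability at most $2^{-j-1}$. The expected cost is therefore $O(L)$.

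**Step 2: Concentration of the probes.** Both windows satisfy $f(0)=1$ and $|f|\le W$, and both have at most $V$ frequencies. By Cauchy–Schwarz, $\|f\|^2\ge1/V$, so the noise density is at most $V|f|^2$. Using $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, we get
$$\Pr[\|X\|_\infty>\rho/2]\le V\cos^{4r}(\rho/4)\le Ve^{-L^{1/4}/8}=:\zeta.$$
This tends to zero faster than any power of $1/L$.

**Step 3: Correctness.** Condition on $\omega$ and $y$, and suppose that $\alpha$ is wrong. Then $m(\omega)=\mu\in\Lambda(\alpha)$. The noise of the second probe satisfies $y+X=\omega+(y-z)$. If $\|z-y\|_\infty\le\rho$, then $m(y+X)$ is within $\rho$ of $\mu$, so $|f(X)|^2\le\delta/(2V)$.

The noise density is thus at most $\delta/2$ throughout the acceptance region. So line 3 errs with probability at most $\delta/2$. Together with Step 1, this shows that PnV is $\delta$-correct.

**Step 4: The degree of $P$.** Fix $t>T_Q(\mu)$. By (1), some $P_0\in\mathcal P(\mu)$ of degree $D$ has $\max_{\Lambda(\mu)}|P_0|<e^{-D/t}$.

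Suppose the first noise is at most $\rho/2$, so that $\|\hat\mu-\mu\|_\infty\le\rho$. For small $\delta$ we then have $\alpha=\alpha^*(\mu)$, because $\Lambda(\mu)$ is closed and does not contain $\mu$. The map $A_{\hat\mu\to\mu}$ of (2) moves points by $O(\rho)$. By uniform continuity, for small $\delta$ the polynomial $P_0\circ A_{\hat\mu\to\mu}\in\mathcal P(\hat\mu)$ is bounded by $e^{-D/t}$ within distance $\rho$ of $\Lambda(\mu)$.

Its power with exponent $\lceil t\log(2V/\delta)/(2D)\rceil$ is then feasible in line 2. Hence $P$ exists and $2\deg P\le tL+O(\log L)$.

**Step 5: The expected cost.** Lines 1–3 use at most $K+4Kr+2\deg P$ queries, and $\deg P\le L^2$ always. If both noises are at most $\rho/2$, line 3 returns an answer. Thus, for small $\delta$,
$$\mathbb E_\mu[\tau]\le tL+O(\sqrt L)+2\zeta L^2+2\zeta\cdot O(L)=(t+o(1))L.$$
Let $t\downarrow T_Q(\mu)$ and combine with Theorem 1. ∎

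### B.4 Upper bound for BnV: Proof of Theorem 5

**Step 1: The cost of a round.** Defer the measurements of $\mathcal A$, and pad each $U_b$ so that controlled calls to $O$ and $O^\dagger$ alternate. One query to the $B$-armed oracle then costs at most $2q$ queries to $O$. By Lemmas 5 and 6, and since $B\le L+1$, round $j$ costs
$$O\big(2^j(L+\log(2j))\log(2K)\big).$$

**Step 2: Correctness.** If $\hat a$ is wrong, the bucket containing the best arm has mean reward at most $0.01$, by Fact 4. Its angle is then below $0.21$. A phase within distance $1$ of this angle or its negative has $m$-value below $1/2$. So round $j$ returns a wrong arm with probability at most $\delta/(2j^2)$. These probabilities sum to less than $\delta$.

**Step 3: Balanced buckets.** Suppose $\hat a=1$, and let $H_b$ be the sum of $\Delta_a^{-2}$ over bucket $b$. The numbers $\Delta_2^2/\Delta_a^2$ lie in $[0,1]$, where $e^x\le1+2x$. Hence $\mathbb E\exp(\Delta_2^2H_b)\le\exp(2\Delta_2^2H/B)$. By Markov's inequality and a union bound, with probability at least $0.99$ every bucket satisfies
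$$H_b\le\bar H:=2H/B+\log(100B)/\Delta_2^2.$$

**Step 4: Stopping.** Let $\ell=C_1\log^{C_1}(2K/\Delta_2)$, with $C_1$ from Fact 4, and let $q^*=\ell\sqrt{\bar H}$. Suppose $q\ge q^*$. Then $Bq\ge\ell\sqrt H$, so $\hat a=1$ with probability at least $0.99$.

If $\hat a=1$ and the buckets are balanced, every $U_b$ has mean reward at least $0.99$, and so its angle exceeds $\pi-0.21$. Line 4 then accepts except with probability $\delta/2\le1/6$. Thus each round with $q\ge q^*$ stops with conditional probability at least $3/4$.

Summing the costs from Step 1 against this geometric tail gives
$$\mathbb E_\mu[\tau]=O\big(q^*(L+\log\log(4q^*))\log(2K)\big).$$
If $B=\lceil L\rceil$, then $L\sqrt{H/B}\le\sqrt{HL}$. If $B=K-1$, then $L\sqrt{H/B}\le L/\Delta_2$. All remaining factors are polylogarithmic in $2K/\Delta_2$. ∎

## C Useful results

**Fact 1 (Chebyshev growth).** If a real univariate polynomial of degree at most $D$ is bounded by $\epsilon$ on $[0,1]$, then its absolute value at $1+\kappa$ is at most $\epsilon\cosh(D\operatorname{arccosh}(1+2\kappa))\le\epsilon e^{2D\sqrt\kappa}$, for every $\kappa\ge0$.

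**Fact 2 (Poisson inequalities; see Ransford, 1995).** Let $g$ be entire, and let $Y_1,\sigma_1,Z$ be as in Lemma 3.

(a) If $g$ is bounded on $|\operatorname{Im}z|\le\eta$, then $\log|g(x)|\le\mathbb E\log|g(x+\eta Y_1+i\eta\sigma_1)|$ for real $x$.

(b) If $g$ is bounded on $\operatorname{Im}z\ge0$, then $\log|g(i)|\le\mathbb E\log|g(Z)|$.

In both cases, a subharmonic function that is bounded above is at most its average under harmonic measure.

**Fact 3 (Buhrman et al., 1999; de Wolf, 2008).** For $2^{-n}\le\epsilon\le1/3$, every real polynomial within $\epsilon$ of $\mathrm{OR}$ on $\{0,1\}^n$ has degree $\Omega(\sqrt{n\log(1/\epsilon)})$.

**Fact 4 (Wang et al., 2021, Theorem 4).** There are a universal constant $C_1\ge1$ and a quantum algorithm $\mathcal A$, which does not know the gaps, with the following property. On any $K$-armed instance with a unique best arm, with probability at least $0.99$, it returns that arm within $C_1\sqrt H\log^{C_1}(2K/\Delta_2)$ queries.
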